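# Tight Bounds on Rule Applications in Consequence-Based Axiom Pinpointing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consequence-based reasoner becomes a pinpointing algorithm when its consequences are labelled with monotone Boolean formulae. Ozaki and Peñaloza showed that, on $n$ axioms, this multiplies the number of rule applications needed for saturation by at most $2^n$. We study how far this bound can be improved. For $\mathcal{EL}$ completion with a suitable rule order, the factor $(1-o(1))2^n$ is attained. If the rule instances are given fixed priorities, chosen optimally for each input, the worst-case number of applications is $2^{\Theta(n)}$ for $\mathcal{EL}$ and $2^{\Theta(n\log\log n/\log n)}$ for Horn clauses. For the standard $\mathcal{ALC}$ calculus, with conjunctions of unbounded length and side premises taken from the input, some inputs force a factor $2^{n-o(n)}$ under every rule order.

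## 1 Introduction

Large ontologies often have consequences that their authors did not foresee. To explain or remove such a consequence, one looks for the minimal sets of axioms that entail it, known as *MinAs*. This task is called *axiom pinpointing* [16]. Glass-box methods solve it by letting a reasoner maintain formulae that record where each derived statement comes from. Such methods exist for tableaux [4], automata [3], and $\mathcal{EL}$ completion [5].

Ozaki and Peñaloza [14] gave a glass-box construction for arbitrary consequence-based algorithms. If the original algorithm makes at most $f(\mathcal O)$ rule applications, their extension makes at most $2^{|\mathcal O|}f(\mathcal O)$, in whichever order the rules are applied. One may hope that the exponential factor is an artefact of the analysis, or that a good order removes it. Ontologies with exponentially many MinAs [5] do not settle this, because one rule application can add exponentially many MinAs to a label.

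The closest earlier results concern the propagation of labels in graphs and Datalog programs. Cycling through the rules takes a number of steps polynomial in the number of rule instances (compare [3,6]). Polynomial lower bounds for the best schedule are known for node listings [12] and relaxation sequences [7,8,9]. Exponential lower bounds are known for particular label-correcting strategies, on graphs designed against them [10,17]. We know of no earlier lower bound that matches the factor $2^{|\mathcal O|}$, nor of a superpolynomial one that holds for every choice of priorities.

In this work, we give the reasoner increasing freedom in ordering its rules. Let $n$ be the number of axioms.

1. *The order is arbitrary.* The bound of [14] is then asymptotically exact, including its leading constant, already for $\mathcal{EL}$ completion (Theorem 6).
2. *The reasoner fixes a priority order on rule instances after seeing the input.* The worst case is then $2^{\Theta(n\log\log n/\log n)}$ for Horn clauses and $2^{\Theta(n)}$ for $\mathcal{EL}$ (Theorems 9 and 10). Cycling through the rules is polynomial in both cases.
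3. *The reasoner may use any order.* For the $\mathcal{ALC}$ calculus of [18], which is the main use case of [14], a factor $2^{n-o(n)}$ is still unavoidable (Theorem 13). This uses the long conjunctions allowed by the normal form, and the restriction of side premises to input axioms.

All bounds count rule applications up to saturation, with no deletion of redundant consequences, as in [14]. They do not depend on how labels are represented.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary unless a base is shown.

### 2.1 Consequence-based Algorithms

An *ontology* $\mathcal O$ is a finite set of axioms, and a *state* is a set of axioms and derived statements. For each input $\mathcal O$, an algorithm has a finite set of *rules*, each with finitely many premises and one conclusion. By a rule we always mean an instance of a rule schema over the names in $\mathcal O$.

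A rule is *applicable* to a state that contains its premises but not its conclusion, and applying it adds the conclusion. A *classical run* from $\mathcal V\subseteq\mathcal O$ is a sequence of rule applications starting in the state $\mathcal V$. It is *complete* if no rule is applicable at its end.

Let $f(\mathcal O)$ be the maximal length of a classical run from a subset of $\mathcal O$. The bound of [14] has to be read with subsets included, since $\mathcal O$ may admit no rule application while its subsets do.

We consider three algorithms.

**Horn clauses** (compare [13]). Axioms are clauses $a_1\wedge\dots\wedge a_k\to a$, which are called *facts* if $k=0$. Each clause gives one rule, whose premises are the clause and the atoms $a_1,\dots,a_k$, and whose conclusion is $a$.

**$\mathcal{EL}$ completion** [2]. A normalized TBox consists of axioms $A\sqsubseteq B$, $A\sqcap A'\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $\exists r.A\sqsubseteq B$, where capital letters are concept names or $\top$. The rules are E1–E5 in Table 1. Our proofs hold whether or not their side premises must belong to the input.

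**The $\mathcal{ALC}$ calculus** [18]. Here $A,B$ are concept names, $H,K$ are conjunctions of possibly negated names, and $M,N$ are disjunctions of names. Conjunctions and disjunctions are treated as sets, and $\bot$ is the empty disjunction. A normalized TBox consists of axioms $A_1\sqcap\dots\sqcap A_k\sqsubseteq N$, $A\sqsubseteq\exists r.B$, $\exists r.A\sqsubseteq B$ and $A\sqsubseteq\forall r.B$. The rules are 1–7 in Table 1. As in [18], the side premise must be an axiom of the input. Like any premise, it must also be in the current state.

*Table 1. Rule schemas for $\mathcal{EL}$ and $\mathcal{ALC}$.*

| | Premises | Side premise | Conclusion |
|---|---|---|---|
| E1 | none | | $A\sqsubseteq A$, or $A\sqsubseteq\top$ |
| E2 | $A\sqsubseteq B$ | $B\sqsubseteq C$ | $A\sqsubseteq C$ |
| E3 | $A\sqsubseteq B,\ A\sqsubseteq B'$ | $B\sqcap B'\sqsubseteq C$ | $A\sqsubseteq C$ |
| E4 | $A\sqsubseteq B$ | $B\sqsubseteq\exists r.C$ | $A\sqsubseteq\exists r.C$ |
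| E5 | $A\sqsubseteq\exists r.B,\ B\sqsubseteq C$ | $\exists r.C\sqsubseteq D$ | $A\sqsubseteq D$ |
| 1 | none | | $H\sqcap A\sqsubseteq A$ |
| 2 | $H\sqcap\neg A\sqsubseteq N\sqcup A$ | | $H\sqcap\neg A\sqsubseteq N$ |
| 3 | $H\sqsubseteq N_i\sqcup A_i$ for $i\in[k]$ | $A_1\sqcap\dots\sqcap A_k\sqsubseteq N$ | $H\sqsubseteq N_1\sqcup\dots\sqcup N_k\sqcup N$ |
| 4 | $H\sqsubseteq N\sqcup A$ | $A\sqsubseteq\exists r.B$ | $H\sqsubseteq N\sqcup\exists r.B$ |
| 5 | $H\sqsubseteq M\sqcup\exists r.K,\ K\sqsubseteq N\sqcup A$ | $\exists r.A\sqsubseteq B$ | $H\sqsubseteq M\sqcup B\sqcup\exists r.(K\sqcap\neg A)$ |
| 6 | $H\sqsubseteq M\sqcup\exists r.K,\ K\sqsubseteq\bot$ | | $H\sqsubseteq M$ |
| 7 | $H\sqsubseteq M\sqcup\exists r.K,\ H\sqsubseteq N\sqcup A$ | $A\sqsubseteq\forall r.B$ | $H\sqsubseteq M\sqcup N\sqcup\exists r.(K\sqcap B)$ |

### 2.2 Axiom Pinpointing

The pinpointing extension [14] keeps a label $\varphi_\alpha$ for every statement $\alpha$. Initially, each axiom of $\mathcal O$ is labelled with its own variable, and all other labels are false. A rule with premises $\mathcal B$ and conclusion $\alpha$ is *pinpointing applicable* if $\psi=\bigwedge_{\beta\in\mathcal B}\varphi_\beta$ does not entail $\varphi_\alpha$. Applying it replaces $\varphi_\alpha$ by $\varphi_\alpha\vee\psi$. A *pinpointing run* is a sequence of such applications. It is *complete* if no further one is possible.

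**Example 1.** Take the clauses $\to a$, $\to b$, $a\to c$, $b\to c$, $c\to e$, with variables $x_1,\dots,x_5$ and rules $R_1,\dots,R_5$. Both $R_1R_2R_3R_4R_5$ and $R_1R_2R_3R_5R_4R_5$ are complete pinpointing runs. Both label $e$ with a formula equivalent to $((x_1\wedge x_3)\vee(x_2\wedge x_4))\wedge x_5$.

We identify a valuation with the set $\mathcal V\subseteq\mathcal O$ of axioms whose variables it makes true. Its *projection* is the state $\{\alpha\mid\mathcal V\models\varphi_\alpha\}$, which initially equals $\mathcal V$. We say that $\mathcal V$ *moves* at a step if its projection changes. The following restates the projection lemmas of [14].

**Lemma 2.** *A rule is pinpointing applicable iff it is applicable to some projection. In a complete pinpointing run, the steps at which $\mathcal V$ moves form a complete classical run from $\mathcal V$.*

*Proof.* The valuations that satisfy $\psi$ but not $\varphi_\alpha$ are exactly those to whose projection the rule is applicable. The pinpointing application adds $\alpha$ to these projections and changes no others. ∎

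Some valuation moves at every step, which gives the bound $2^{|\mathcal O|}f(\mathcal O)$. If we cycle through all $m$ rules and apply those that are pinpointing applicable, then every unsaturated projection changes in every round. That run has at most $m\cdot f(\mathcal O)$ steps, which is polynomial for Horn clauses and $\mathcal{EL}$.

## 3 The Length of a Pinpointing Run

We first express the length of a run that follows fixed priorities in terms of classical runs alone.

**Definition 3 (Priorities and Records).** A *priority order* is a linear order $<$ on the rules. A classical or pinpointing run is a *$<$-run* if every step applies the least rule that can be applied. In a sequence $R_1\dots R_t$, position $s$ is a *record* if $R_s>R_{s'}$ for all $s<s'\le t$. The rules at these positions form the *record set* of the sequence.

**Example 4.** The second run in Example 1 is the $<$-run for $R_1<R_2<R_5<R_3<R_4$. Its six non-empty prefixes have the record sets $\{R_1\}$, $\{R_2\}$, $\{R_3\}$, $\{R_3,R_5\}$, $\{R_4\}$ and $\{R_4,R_5\}$.

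**Lemma 5.** *The length of the complete pinpointing $<$-run on $\mathcal O$ equals the number of different record sets of non-empty, not necessarily complete, classical $<$-runs from subsets of $\mathcal O$.*

*Proof.* Let the pinpointing run be $R_1\dots R_T$, and let $\rho_t$ be the record set of $R_1\dots R_t$. Each step applies the least rule that is applicable to any projection. Hence the moves of $\mathcal V$ form the complete classical $<$-run from $\mathcal V$. We claim:

(†) If $\mathcal V$ moves at step $t$, and $s<t$ satisfies $R_s\ge R_{s'}$ for all $s<s'\le t$, then $\mathcal V$ moves at step $s$.

Suppose not, and let $s'$ be the first move of $\mathcal V$ after $s$. Then $R_{s'}$ was already applicable to the projection of $\mathcal V$ before step $s$. Since $R_{s'}\le R_s$, minimality gives $R_{s'}=R_s$. So $\mathcal V$ does move at $s$, a contradiction.

If $\mathcal V$ moves at $t$, then by (†) its moves up to $t$ include all records of $R_1\dots R_t$. Every other position is followed by a record whose rule is at least as large. These moves therefore have the record set $\rho_t$. So the sets counted in the lemma are exactly $\rho_1,\dots,\rho_T$.

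It remains to show that these sets are distinct. We have $R_{t+1}\notin\rho_t$, since otherwise (†) would give a classical run that applies one rule twice. Thus $\rho_{t+1}$ arises from $\rho_t$ by adding a new rule and deleting all smaller ones. If the $i$-th smallest rule has weight $2^i$, the total weight of $\rho_t$ strictly increases with $t$. ∎

To attain $2^{|\mathcal O|}f(\mathcal O)$, almost every valuation must have a run of almost maximal length, and almost every step must move only one valuation. The next construction achieves both. Almost all of its sub-TBoxes derive the same long chain of consequences, and a short prefix of the derivation identifies the sub-TBox.

**Theorem 6.** *For infinitely many $n$ there are a normalized $\mathcal{EL}$ TBox $\mathcal T$ with $n$ axioms and a priority order whose complete pinpointing run has length $(1-o(1))\,2^n f(\mathcal T)$.*

*Proof.* Let $p$ be large, $q=p+1$ and $b=\lceil 8\log p\rceil$. Take concept names $C_j$ ($j\in\mathbb Z_p$) and $A_i$ ($i\in\mathbb Z_q$), all distinct except that $C_0=A_0$. The TBox has the $n=b(p+q)$ axioms
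$$C_j\sqsubseteq\exists r_l.C_{j-1},\qquad \exists r_l.A_{i-1}\sqsubseteq A_i\qquad(j\in\mathbb Z_p,\ i\in\mathbb Z_q,\ l\in[b]).$$
For $0\le t<pq$, let $\alpha_t$ be $C_{t\bmod p}\sqsubseteq A_{t\bmod q}$. By the Chinese remainder theorem, this lists each inclusion $C_j\sqsubseteq A_i$ once. For $t\ge1$, let $R_{t,l}$ be the instance of E5 that derives $\alpha_t$ from $\alpha_{t-1}$ and two axioms with role $r_l$.

Consider the set formed by $\mathcal T$, the conclusions of E1, all $\alpha_t$, and all inclusions $C_j\sqsubseteq\exists r_l.C_{p-1}$. It is closed under the rules. Indeed, E3 has no side premise available, non-trivial conclusions of E2 and E5 have the form $C_j\sqsubseteq A_i$, and E4 can only copy the existential restrictions of $C_0$. Hence $f(\mathcal T)\le pq+O(pb)$.

For $l\in[b]$ let $I_l=\{(l-1)bq+1,\dots,lbq\}$, and put $\tau=b^2q=o(pq)$. Say that $\mathcal V\subseteq\mathcal T$ *enables* $R_{t,l}$ if it contains both axioms of this rule. Call $\mathcal V$ *good* if

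- (i) for each $1\le t<pq$, it enables some $R_{t,l}$, and
- (ii) each axiom of $\mathcal V$ with role $r_l$ is a premise of an enabled rule $R_{t,l}$ with $t\in I_l$.

A uniformly random $\mathcal V$ violates (i) with probability at most $pq(3/4)^b=o(1)$. Each axiom with role $r_l$ occurs in at least $b$ rules $R_{t,l}$ with $t\in I_l$, and its partner axioms in these rules are distinct. So (ii) fails with probability at most $n2^{-b}=o(1)$.

We now define the order. The instances of E1 come first. The rules $R_{t,l}$ follow, by *decreasing* $t$. For $t\in I_l$, the rule $R_{t,l}$ is the first among those with index $t$. All other rules come last, and remaining ties are broken arbitrarily.

From a good $\mathcal V$, the classical $<$-run first exhausts E1, which derives $\alpha_0$. By (i), it continues with rules $R_{1,l_1}>R_{2,l_2}>\dots>R_{pq-1,l_{pq-1}}$. When $\alpha_t$ has just been derived, the record set is $\{R_{1,l_1},\dots,R_{t,l_t}\}$, which determines $t$. For $t\ge\tau$ it also determines $\mathcal V$: by (ii) and the choice of the order, the axioms used in these rules are exactly those of $\mathcal V$.

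Lemma 5 now gives at least $(1-o(1))2^n(pq-\tau)\ge(1-o(1))2^nf(\mathcal T)$ steps. ∎

## 4 The Best Priority Order

The order in Theorem 6 was chosen to be bad. We now let the reasoner choose it, with full knowledge of the input. For Horn clauses, even a random choice gives a subexponential run.

**Lemma 7.** *For any $n$ Horn clauses, all but an $o(1)$ fraction of the priority orders give a complete pinpointing run of length $2^{O(n\log\log n/\log n)}$.*

*Proof.* For a set $U$ of rules, let $\prec_U$ be the transitive closure of the relation on $U$ given by "the conclusion of $R$ is a premise of $R'$". Let $k=\lceil 2n/\log n\rceil$. Call a pair $S\subseteq U$ with $|S|=k$ *bad* if $\prec_U$ and $>$ coincide on $S$. There are at most $3^n$ pairs, and under a random order each is bad with probability at most $1/k!$. Since $k!=2^{(2-o(1))n}$, almost all orders have no bad pair.

Fix such an order and a classical $<$-run $R_1\dots R_t$ with rule set $U$. Each conclusion is absent until its rule is applied, so $R_s\prec_U R_{s'}$ implies $s<s'$.

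Conversely, let $s$ be a record and $s'>s$. As $R_{s'}<R_s$, the rule $R_{s'}$ was not applicable just before step $s$. Its conclusion was absent then, so one of its premises was absent too. That premise is the conclusion of some $R_{s''}$ with $s\le s''<s'$. By induction on $s'$, we get $R_s\prec_U R_{s'}$.

Any $k$ records would thus give a bad pair. Hence all record sets have fewer than $k$ elements, and there are at most $(en/k)^k$ of them. Lemma 5 concludes the proof. ∎

For a matching lower bound, we need sparse graphs whose paths have many record sets under *every* ordering of the arcs. We use expanders. Pruning a damaged expander [19], routing disjoint paths through an expander [15], and alternating selected edges with connecting paths [7] are known techniques. Here the selected arcs must also appear in decreasing order and exceed all connecting arcs.

Fix $\delta=1/1000$. Let $\Gamma$ be a simple $d$-regular graph on $N$ vertices, partitioned into *classes* of size $\mu$, and let $L=\lceil\log N\rceil$. A path is *rainbow* if its vertices lie in different classes. We assume:

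- (a) apart from one eigenvalue $d$, all eigenvalues of the adjacency matrix $\mathbf A$ have absolute value at most $\delta d$;
- (b) adjacent vertices lie in different classes, and the last vertex of any rainbow path with at most $L$ edges has at most $d/8$ neighbours in the classes visited by that path.

By (a), the expander mixing lemma [1] gives, for non-negative vectors $g,h$,
$$g^{\mathsf T}\mathbf A h\le \tfrac dN\|g\|_1\|h\|_1+\delta d\,\|g\|_2\|h\|_2.\tag{1}$$

The digraph $\widehat\Gamma$ has the vertices $(v,x)$, where $v$ is a vertex of $\Gamma$ and $x\in[8]$ is a *layer*. For all adjacent $v,w$ and all layers $x,y$, it has an arc $(v,x)\to(w,y)$, which lies *above* the edge $vw$. A directed path is *clean* if no two of its vertices agree in both class and layer.

**Lemma 8.** *Let $N$ be sufficiently large, $\Delta=\mu(2L+4)$ and $k=\lfloor\delta^2N/\Delta\rfloor$. Under every linear order on the arcs of $\widehat\Gamma$, the clean paths have at least $(\Delta/8)^k$ different record sets.*

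*Proof.* Rank the edges of $\Gamma$ by the greatest arc above them. Call the top $\lfloor\delta Nd/2\rfloor$ edges *heavy* and the others *light*. Throughout, $F$ is a set of at most $\delta^2N$ vertices.

*Cores.* Let $\mathrm{core}(F)$ be the largest set, disjoint from $F$, in which every vertex has at least $3d/4$ light edges to other members. It can only shrink when $F$ grows. We claim that it omits at most $10\delta N$ vertices.

Its complement is obtained from $U=F$ by repeatedly adding a vertex with more than $d/4$ edges that are heavy or lead into $U$. Suppose that $\lceil8\delta N\rceil$ vertices have been added. At that moment $|U|\le10\delta N$. Counting these edges and using (1),
$$2\delta Nd<\delta Nd+\mathbf 1_U^{\mathsf T}\mathbf A\mathbf 1_U\le\delta Nd+110\,\delta^2Nd,$$
which is false. So fewer vertices are added, and the claim follows.

*Connectors.* For $v\in\mathrm{core}(F)$, let $X_i$ be the set of endpoints of light rainbow paths in $\mathrm{core}(F)$ that start at $v$ and have at most $i$ edges. For $i<L$, condition (b) gives each vertex of $X_i$ at least $5d/8$ neighbours in $X_{i+1}$. By (1),
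$$\tfrac58\le|X_{i+1}|/N+\delta\sqrt{|X_{i+1}|/|X_i|}.$$
So $|X_{i+1}|\ge2|X_i|$ unless $|X_{i+1}|>9N/16$. It follows that $|X_L|>9N/16$.

For any $v,w\in\mathrm{core}(F)$, the two corresponding sets therefore share a vertex $z\notin\{v,w\}$. We obtain a light walk from $v$ through $z$ to $w$ inside $\mathrm{core}(F)$, made of two rainbow paths with at most $L$ edges each. We call it a *connector*.

*Bridges.* By the pigeonhole principle, there are layers $x,y$ such that, for at least $1/64$ of the heavy edges, the greatest arc above the edge has the form $(w_1,x)\to(w_2,y)$. Let $D$ be the set of these pairs $(w_1,w_2)$, so that $|D|\ge\delta Nd/160$. After renaming layers, $x,y\in\{1,2\}$. A *bridge* is a path
$$(w_0,3)\to(w_1,x)\to(w_2,y)\to(w_3,4)\qquad\text{with }(w_1,w_2)\in D.$$
There are $d^2|D|$ bridges, and each is clean. The *value* of a bridge is its greatest arc, which exceeds every arc above a light edge. A bridge is *free for $F$* if $w_0,w_3\in\mathrm{core}(F)$ and $w_1,w_2\notin F$.

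Let $U$ be the complement of $\mathrm{core}(F)$, and let $g(w)$ count the pairs in $D$ that start at $w$. Then $\|g\|_1=|D|$ and $\|g\|_2^2\le d|D|$. The number of bridges with $w_0\in U$ is
$$d\cdot g^{\mathsf T}\mathbf A\mathbf 1_U\le d^2|D|\Big(|U|/N+\delta\sqrt{d|U|/|D|}\Big)\le50\,\delta\, d^2|D|.$$
The same bound holds for $w_3$. Moreover, at most $d|F|\le160\,\delta|D|$ pairs of $D$ meet $F$. As $260\,\delta<1/2$, at least half of the bridges are free. An arc lies on at most $3d^2$ bridges, so the free bridges have at least $|D|/6\ge\delta^2N\ge k\Delta$ different values.

*Building the paths.* Start with $F_0=\emptyset$. For $j=1,\dots,k$, let $W_j$ be the set of values of bridges free for $F_{j-1}$, and do the following.

1. Choose $a_j$ among the $\Delta$ greatest elements of $W_j$ that are smaller than $a_{j-1}$. For $j=1$, choose among the $\Delta$ greatest elements of $W_1$. Fix a bridge with value $a_j$ that is free for $F_{j-1}$.
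2. If $j\ge2$, join the end of the previous bridge to the start of the new one by a connector in $\mathrm{core}(F_{j-2})$. Both vertices belong to this core. For odd $j$, place the inner vertices of the connector up to $z$ in layer 5 and the rest in layer 6. For even $j$, use layers 7 and 8.
3. Obtain $F_j$ from $F_{j-1}$ by adding all classes met by the new bridge and connector.

We have $|F_j|\le j\Delta\le\delta^2N$, so the estimates above apply throughout. Since $W_1\supseteq W_2\supseteq\cdots$, induction shows that at most $j\Delta$ elements of $W_j$ are greater than or equal to $a_j$. As $|W_{j+1}|\ge k\Delta$, step 1 always offers $\Delta$ choices.

The resulting path is clean. Each bridge avoids the classes of all earlier bridges, and bridges share no layer with connectors. The connector of stage $j$ is rainbow within each of its layers. It shares no layer with the connector of stage $j-1$, and it avoids the classes of all connectors before that.

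Each $a_j$ exceeds all later arcs and is therefore a record. No connector arc is a record, because a bridge follows it. So the record set contains $\{a_1,\dots,a_k\}$ and has at most $3k$ elements. Our choices produce $\Delta^k$ different sets $\{a_1,\dots,a_k\}$, and one record set contains at most $2^{3k}$ of them. ∎

We take the graphs from Lubotzky, Phillips and Sarnak [11]. Let $p,q\equiv1\pmod4$ be primes, with $p$ a square modulo $q$ and $q$ sufficiently large. Then there is a $(p+1)$-regular graph $G$ on $m=q(q^2-1)/2$ vertices, with girth $\gamma\ge2\log_pq$, in which all eigenvalues but one have absolute value at most $2\sqrt p$.

Fix such a prime $p>4\cdot10^6$, so that (a) holds, and let $q$ range over the primes congruent to $1$ modulo $4p$. By quadratic reciprocity, $p$ is a square modulo $q$. By the prime number theorem for arithmetic progressions, $m$ can be chosen within a constant factor below any large number.

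On a path in $G$, any two neighbours of the last vertex are at least $\gamma-2$ steps apart. If the path has at most $\lceil2\log m\rceil$ edges and $m$ is large, the number of such neighbours on it is therefore at most
$$1+\lceil2\log m\rceil/(\gamma-2)\le2+3\log p\le(p+1)/8.\tag{2}$$

**Theorem 9.** *In the worst case over sets of at most $n$ Horn clauses, the complete pinpointing run for the best priority order has length $2^{\Theta(n\log\log n/\log n)}$. The lower bound uses only facts and clauses $a\to a'$.*

*Proof.* The upper bound is Lemma 7. For the lower bound, let $\Gamma=G$ with singleton classes. Condition (b) follows from (2). Take an atom and a fact for every vertex of $\widehat\Gamma$, and an implication for every arc. These are $O(m)$ clauses, so we may choose $m=\Theta(n)$.

A priority order induces an order on the arcs. Given a clean path, let $\mathcal V$ consist of its implications and the fact for its first vertex. The classical run from $\mathcal V$ applies the rule of this fact and then follows the path. Its record set, restricted to arcs, is that of the path. Lemmas 5 and 8, with $\Delta=\Theta(\log n)$ and $k=\Theta(n/\log n)$, give the bound. ∎

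In $\mathcal{EL}$, a linear number of axioms can describe a product graph with quadratically many vertices. This is enough to make every priority order exponential.

**Theorem 10.** *In the worst case over normalized $\mathcal{EL}$ TBoxes with at most $n$ axioms, the complete pinpointing run for the best priority order has length $2^{\Theta(n)}$.*

*Proof.* The upper bound holds because $f$ is polynomial. For the lower bound, let the vertices of $\Gamma$ be the pairs $(u,v)$ of vertices of $G$. Two pairs are adjacent if they are adjacent in both coordinates, and the class of $(u,v)$ is given by $v$. Thus $N=m^2$, $\mu=m$ and $d=(p+1)^2$.

The eigenvalues of $\Gamma$ are the products of two eigenvalues of $G$, so (a) holds. The second coordinates of a rainbow path form a path in $G$, so (2) gives (b). Under any order on the arcs, Lemma 8 yields $m^{\Omega(m/\log m)}=2^{\Omega(m)}$ record sets.

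Write $u\cdot j$ for the $j$-th neighbour of $u$ in $G$. For all vertices $u$, adjacent vertices $v,v'$, layers $x,y$ and $j\in[p+1]$, the TBox contains
$$C_u\sqsubseteq S,\qquad S\sqsubseteq A_{v,x},\qquad C_{u\cdot j}\sqsubseteq\exists r_j.C_u,\qquad\exists r_j.A_{v,x}\sqsubseteq A_{v',y}.$$
These are $O(m)$ axioms, so we may choose $m=\Theta(n)$. Identify the vertex $((u,v),x)$ of $\widehat\Gamma$ with the inclusion $C_u\sqsubseteq A_{v,x}$. Each arc then corresponds to its own instance of E5, which derives its head from its tail. Hence a priority order induces an order on the arcs.

Given a clean path with vertices $((u_i,v_i),x_i)$ for $i=0,1,\dots$, let $\mathcal V$ consist of $C_{u_0}\sqsubseteq S$, $S\sqsubseteq A_{v_0,x_0}$, and the axioms used by its arcs. From $\mathcal V$, rule E2 derives only the first vertex, while E3 and E4 derive nothing. The pairs $(v_i,x_i)$ are distinct, so at most one axiom of $\mathcal V$ has $A_{v_i,x_i}$ on its left. This axiom fixes the role $r_j$, and hence $u_{i+1}=u_i\cdot j$. So the instances of E5 applied from $\mathcal V$ are exactly the arcs of the path, in order.

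Stop the classical $<$-run at the last arc. Any other rule applied between two consecutive arcs is smaller than the second of them, which was applicable at that time. Thus the record set of the run, restricted to arcs, is that of the path. Lemma 5 concludes the proof. ∎

## 5 Dealing with Arbitrary Orders

For Horn clauses and $\mathcal{EL}$, cycling through the rules avoids these lower bounds. For the $\mathcal{ALC}$ calculus, the number of rules can be far larger than $f$. We construct a TBox on which $2^{n-o(n)}$ different instances of Rule 3 must be applied, although there are only $2^{o(n)}$ possible consequences.

For large $n$, let $b=\lfloor\frac12\log n\rfloor$ and $k=\lfloor(n-3\sqrt n)/(b+2)\rfloor$. Let $\mathcal S$ be the family of subsets of $[b]$ of size $\lfloor b/2\rfloor$. The normalized TBox $\mathcal T_n$ consists of
$$\begin{aligned}
&\exists r_j.B_i\sqsubseteq B_i&&(i\in[k],\ j\in[b]),\\
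&C_\emptyset\sqsubseteq B_i,\qquad\exists s.B_i\sqsubseteq A_i&&(i\in[k]),\\
&C_S\sqsubseteq\exists r_j.C_{S\setminus\{j\}}&&(\emptyset\ne S\subseteq[b],\ j=\max S),\\
&P_S\sqsubseteq D_S\sqcup E_S,\qquad E_S\sqsubseteq\exists s.C_S&&(S\in\mathcal S),\\
&A_1\sqcap\dots\sqcap A_k\sqsubseteq Z.
\end{aligned}$$
It has at most $k(b+2)+3\cdot2^b\le n$ axioms.

For $\sigma=(S_1,\dots,S_k)\in\mathcal S^k$, obtain $\mathcal V_\sigma$ from $\mathcal T_n$ by deleting the axioms $\exists r_j.B_i\sqsubseteq B_i$ with $j\notin S_i$. No rule can derive a deleted axiom. Let $H_0$ be the conjunction of all $P_S$. An instance of Rule 3 is *critical* if $H=H_0$ and its side premise is the last axiom above.

**Lemma 11.** *Every complete classical run from $\mathcal V_\sigma$ derives $H_0\sqsubseteq D_{S_1}\sqcup\dots\sqcup D_{S_k}\sqcup Z$.*

*Proof.* We show by induction on $|S|$ that, for $S\subseteq S_i$, the final state contains $C_S\sqsubseteq B_i$ and $C_S\sqcap\neg B_i\sqsubseteq\bot$. Let $K$ be either left-hand side. Rule 1 gives $K\sqsubseteq C_S$. If $S=\emptyset$, Rule 3 gives $K\sqsubseteq B_i$. Otherwise, let $j=\max S$ and $S'=S\setminus\{j\}$. Using the induction hypothesis, Rules 4, 5 and 6 give in turn
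$$K\sqsubseteq\exists r_j.C_{S'},\qquad K\sqsubseteq B_i\sqcup\exists r_j.(C_{S'}\sqcap\neg B_i),\qquad K\sqsubseteq B_i.$$
Rule 2 completes the induction.

Rules 1, 3 and 4 give $H_0\sqsubseteq D_{S_i}\sqcup\exists s.C_{S_i}$. Rules 5 and 6 turn this into $H_0\sqsubseteq D_{S_i}\sqcup A_i$. Rule 3 combines these $k$ inclusions into the required one. ∎

**Lemma 12.** *Every complete classical run from $\mathcal V_\sigma$ applies a critical rule, and $\sigma$ is determined by the first critical rule applied.*

*Proof.* An *$S$-context* is a conjunction of $C_S$ with zero or more literals $\neg B_i$. We use two invariants.

(I) Every inclusion in the state whose left-hand side is an $S$-context has right-hand side $M$ or $M\sqcup\exists r_j.K$, where
$$M\subseteq\{C_S\}\cup\{B_i\mid S\subseteq S_i\}.$$
In the second case, $S\neq\emptyset$, $j=\max S$, and $K$ is an $(S\setminus\{j\})$-context.

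This holds initially and is preserved by Rules 1, 2 and 6. Rule 7 has no instances. Rule 3 can only use $C_\emptyset\sqsubseteq B_i$, in which case $S=\emptyset$. Rule 4 can only use the axiom for $C_S$. Rule 5 must use some axiom $\exists r_j.B_i\sqsubseteq B_i$, so $j\in S_i$. By (I), its second premise gives $S\setminus\{j\}\subseteq S_i$. Thus $S\subseteq S_i$, as required.

(II) Until a critical rule is applied, every inclusion with left-hand side $H_0$ has the following form for some $S\in\mathcal S$. Its right-hand side is $P_S$, or $M$, or $M\sqcup\exists s.K$, where $K$ is an $S$-context and
$$D_S\in M\subseteq\{P_S,D_S,E_S\}\cup\{A_i\mid S_i=S\}.$$

Initially there are no such inclusions. Rule 1 yields $H_0\sqsubseteq P_S$, and Rule 2 does not apply to $H_0$. A non-critical Rule 3 can only use $P_S\sqsubseteq D_S\sqcup E_S$, and Rule 4 can only use $E_S\sqsubseteq\exists s.C_S$. These two rules and Rule 6 preserve (II). Rule 5 adds $A_i$ only if the state contains $K\sqsubseteq N\sqcup B_i$ for an $S$-context $K$. Then (I) gives $S\subseteq S_i$, and so $S=S_i$ because the two sets have equal size.

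The inclusion of Lemma 11 contains $Z$, so it does not have the form in (II). Hence a critical rule is applied. For each $i$, the first such rule has a premise with $A_i$ on its right. By (II), any such premise contains $D_{S_i}$ and no other name $D_S$. This determines $S_i$. ∎

**Theorem 13.** *For the $\mathcal{ALC}$ calculus with side premises taken from the input, $f(\mathcal T_n)=2^{O(n/\log n)}$, while every complete pinpointing run on $\mathcal T_n$ has length at least*
$$2^{\,n-O(n\log\log n/\log n)}\,f(\mathcal T_n).$$

*Proof.* The TBox has $\nu=O(k+2^b)=O(n/\log n)$ concept names and $b+1$ roles. There are at most $4^\nu\,2^\nu\,(1+(b+1)4^\nu)$ possible conclusions, which bounds $f(\mathcal T_n)$.

By Lemma 2, a complete pinpointing run contains a complete classical run from each $\mathcal V_\sigma$. By Lemma 12, the first critical rules of these runs are pairwise different. So the pinpointing run has length at least
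$$|\mathcal S|^k\ge\big(2^b/(b+1)\big)^k=2^{\,n-O(n\log\log n/\log n)}.$$
The error term absorbs the factor $f(\mathcal T_n)$. ∎

**Corollary 14.** *Let $0<\varepsilon<1$ and $c\ge1$. For this calculus, no strategy for selecting rules saturates the pinpointing extension on every normalized TBox $\mathcal T$ within $O\big((2-\varepsilon)^{|\mathcal T|}f(\mathcal T)^c\big)$ applications.*

## 6 Conclusions

We have shown that the bound of Ozaki and Peñaloza, as a statement about all rule orders, cannot be improved even by a constant factor. For the $\mathcal{ALC}$ calculus of [18], its base 2 cannot be lowered by any choice of order. For Horn clauses and $\mathcal{EL}$ the order is decisive: cycling through the rules is polynomial, whereas on some inputs every fixed priority order is superpolynomial. These results concern the number of rule applications. They do not bound the size of the smallest pinpointing formula.

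Two questions remain. The constants in Theorems 9 and 10 are far from optimized, and we do not know the best base achievable with fixed priorities in $\mathcal{EL}$. Theorem 13 uses one conjunction of $\Theta(n/\log n)$ names. We have not determined the overhead of the best order when conjunctions are first made binary, or when derived inclusions may serve as side premises.
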